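\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\title{Linear robust adaptive model predictive control without tubes: Matching bounds on complexity and conservatism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies robust adaptive model predictive control (MPC) of constrained linear systems with bounded disturbances and $p$ unknown constant parameters that enter affinely.
We assume a linear feedback that stabilizes each model of the prior set and keeps its disturbance response strictly inside the constraints. A common Lyapunov function or invariant set is not required.
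For every small $\epsilon>0$, we construct a recursively feasible quadratic program that has only the decision variables of nominal MPC.
Within the usual pre-stabilized input parametrization, it accepts only safe input sequences, and it accepts every sequence that has margin $\epsilon$ for all models explaining the past data up to $\epsilon$.
The closed loop is exponentially input-to-state stable, so its $\mathcal{L}_2$ bound contains no parameter error term.
For a fixed system and horizon, the scheme uses $O(\epsilon^{-p/2})$ constraints and stores $O(\epsilon^{-(p-1)/2})$ half-spaces.
Both exponents are optimal in the worst case, the first among formulations without auxiliary variables.
\end{abstract}

\section{Introduction}
\subsubsection*{Motivation}
Robust adaptive MPC enforces hard constraints on an uncertain plant and uses measurements to shrink the uncertainty.
Two approximations keep the online problem small. The past data are summarized by a simple parameter set, and the predictions are enclosed in a tube.
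Both cause safe inputs to be rejected.
We ask whether this loss can be made arbitrarily small with a problem whose size does not grow in time, and how large that problem has to be.

\subsubsection*{Related work}
Our starting point is the scheme of K\"ohler, Andina, Soloperto, M\"uller and Allg\"ower~\cite{Koehler2019}, which combines a hypercube of parameters with a scalar tube.
Given a common quadratic Lyapunov function, a robustly invariant terminal set and initial feasibility, \cite[Thm.~1]{Koehler2019} gives recursive feasibility, constraint satisfaction and
\begin{align}
\label{eq:old}
\sum_{t=0}^T\|x_t\|^2\leq c_0\|x_0\|^2+c_1\|\hat\theta_0-\theta^*\|^2+c_2\sum_{t=0}^T\|d_t\|^2 .
\end{align}
This bound goes back to~\cite{Lorenzen2019}. Because of the middle term, it does not imply Lyapunov stability.
Conservatism is assessed numerically in~\cite{Koehler2019}.

Less restrictive tubes and parameter sets appear in~\cite{Lorenzen2019,Lu2021}, and for nonlinear systems in~\cite{Koehler2021,Sasfi2023}.
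In~\cite{Dey2026}, quadratic stabilizability is dropped, but the terminal set is still invariant for all prior models.
These schemes propagate uncertainty one step at a time, so they guard against a new parameter value in every step.
Section~\ref{sec:example} shows that the resulting loss can be arbitrarily large.
The certainty-equivalent scheme in~\cite{Koehler2026} needs no common Lyapunov function, but its state constraints are soft and its bound contains the initial parameter error.

Constancy of the parameters is easy to use for finite impulse response models, whose predictions are linear in the parameters~\cite{Tanaskovic2014}.
For state space models, the closest work is by Prajapat et al.~\cite{Prajapat2025}.
They simulate finitely many samples of a Gaussian process, and obtain recursive feasibility by discarding falsified samples and tightening the constraints along the horizon. We use the same principle.
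Their guarantee is probabilistic, propagates the disturbances with a Lipschitz constant, and needs a sample within distance $\epsilon$ of the true model. Covering $p$ parameters at that resolution takes of order $\epsilon^{-p}$ models.

We also borrow from other areas.
The quadratic accuracy of our grids rests on Dudley's construction for approximating convex bodies~\cite{Dudley1974}, whose use for point sets and data streams is well known~\cite{Agarwal2005,Blum2018}.
For set membership identification, online selection of data has been studied with a focus on convergence under persistent excitation~\cite{Coreset2025}.
Miller~\cite{Miller2017} showed in unconstrained adaptive control that an estimator normalized without an additive constant gives exponential stability.

\subsubsection*{Contribution}
Theorem~\ref{thm:main} improves~\cite[Thm.~1]{Koehler2019} in three ways.
\begin{itemize}
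\item For a given feedback and horizon, the conservatism is at most a prescribed $\epsilon$ at all times, measured against the exact robust constraints for the entire data record (Definition~\ref{def:exact}). The complexity remains fixed.
\item The common Lyapunov function and terminal set are replaced by stability and a positive constraint margin for each model separately.
\item The closed loop is exponentially input-to-state stable, and~\eqref{eq:old} holds with $c_1=0$.
\end{itemize}
Theorem~\ref{thm:lower} shows that the exponent of $\epsilon$ in the memory cannot be improved. The same holds for the number of constraints if no auxiliary variables are used.
We are not aware of earlier matching bounds for this trade-off.

The results concern constant parameters and a measured state.
The borderline case of zero constraint margin, which~\cite{Koehler2019} admits, is not covered.
The number of constraints is exponential in $p$ and can be much larger than in~\cite{Koehler2019}.

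\subsubsection*{Outline}
The estimators are developed in Section~\ref{sec:setup}, and the controller and both theorems in Section~\ref{sec:main}.
An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:sum}.
The lower bounds are proved in the Appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|z\|_W=\sqrt{z^\top Wz}$.
The Euclidean projection onto a closed convex set $\Theta$ is $\Pi_\Theta$, and $e_i$ is the $i$-th unit vector.
Constants in $O(\cdot)$ may depend on the system, on $p$ and, unless it is displayed, on the horizon $N$. They never depend on $\epsilon$ or on time.

\section{Problem setup and parameter estimation}
\label{sec:setup}
After stating the problem (Sec.~\ref{sec:setup_1}), we compress the data with a guaranteed accuracy (Sec.~\ref{sec:setup_2}) and define the estimate used in the cost (Sec.~\ref{sec:setup_3}).

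\subsection{Setup}
\label{sec:setup_1}
The plant is
\begin{align*}
x_{t+1}=A_{\theta^*}x_t+B_{\theta^*}u_t+d_t ,
\end{align*}
where $x_t\in\mathbb{R}^n$ is measured, $u_t\in\mathbb{R}^m$, and $\theta^*\in\mathbb{R}^p$ is constant.
At all times, $(x_t,u_t)$ has to lie in the compact polytope
\begin{align*}
\mathcal{Z}=\{(x,u)\,|\,F_jx+G_ju\leq1,~j=1,\dots,q\}.
\end{align*}
\begin{assumption}
\label{ass:model}
We have $(A_\theta,B_\theta)=(A_0,B_0)+\sum_{i=1}^p[\theta]_i(A_i,B_i)$, and $\theta^*$ lies in a known polytope $\Theta_0\subseteq[-1,1]^p$.
The disturbances lie in a known compact polytope $\mathbb{D}=\{d\,|\,H_dd\leq h_d\}$ with $0\in\mathbb{D}$, where the rows of $H_d$ have unit norm.
\end{assumption}
The inclusion $\Theta_0\subseteq[-1,1]^p$ and the unit rows are normalizations.
For $\eta\geq0$, let $\mathbb{D}^\eta:=\{d\,|\,H_dd\leq h_d+\eta\mathbf{1}\}$.
By Hoffman's error bound~\cite{Hoffman1952}, there is a constant $\kappa$ such that, for all $\eta\geq 0$, every point of $\mathbb{D}^\eta$ is within distance $\kappa\eta$ of $\mathbb{D}$.
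Define the residuals and the parameter sets
\begin{align*}
r_t(\theta)&:=x_{t+1}-A_\theta x_t-B_\theta u_t,\\
\Theta_t^\eta&:=\{\theta\in\Theta_0\,|\,r_s(\theta)\in\mathbb{D}^\eta,~0\leq s<t\}.
\end{align*}
Thus $\Theta_t:=\Theta_t^0$ is the set of models that explain all data exactly. Its number of facets may grow without bound.

\subsection{Set membership estimation}
\label{sec:setup_2}
Let $\bar D>0$ bound the norm of the matrix $[A_1x+B_1u,\dots,A_px+B_pu]$ on $\mathcal{Z}$.
Each row of $H_dr_t(\theta)\leq h_d$ is a linear inequality in $\theta$. Its normal has length at most $\bar D$ if $(x_t,u_t)\in\mathcal{Z}$.
A row with zero normal holds for $\theta^*$, hence for all $\theta$, and is dropped.
Every other row is scaled to $a^\top\theta\leq b$ with $\|a\|=1$, and $(a,b)$ is called a \emph{cut}.

For an integer $n_g\geq1$, define
\begin{align*}
\mathcal{G}&:=n_g^{-1}\mathbb{Z}^p\cap[-2,2]^p,& h&:=\sqrt p/(2n_g),\\
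\partial\mathcal{G}&:=\{y\in\mathcal{G}\,|\,\|y\|_\infty=2\},&\delta&:=h^2/2 .
\end{align*}
Every point of $[-2,2]^p$ is within distance $h$ of $\mathcal{G}$, and every boundary point is within distance $h$ of $\partial\mathcal{G}$.
Algorithm~\ref{alg:cuts} keeps one cut for each point of $\partial\mathcal{G}$.

\begin{algorithm}[h]
\caption{Cut selection}
\label{alg:cuts}
\begin{algorithmic}
\For{each cut $(a,b)$ of $r_t$ and each $y\in\partial\mathcal{G}$}
\State Store $(a,b)$ at $y$ if $y$ holds no cut. If $y$ holds $(a',b')$ with $a'^\top y-b'<a^\top y-b$, replace it by $(a,b)$.
\EndFor
\State Let $\mathcal{S}_{t+1}$ be the set of stored cuts ($\mathcal{S}_0=\emptyset$).
\end{algorithmic}
\end{algorithm}

Prediction step $k\geq0$ will use the polytope
\begin{align}
\label{eq:Theta_k}
\Theta_{k|t}:=\{\theta\in\Theta_0\,|\,a^\top\theta\leq b+k\delta~~\forall(a,b)\in\mathcal{S}_t\}.
\end{align}
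\begin{lemma}
\label{lemma:sets}
Let Assumption~\ref{ass:model} hold and let $(x_s,u_s)\in\mathcal{Z}$ for $s<t$. Then, for all $k\geq0$,
\begin{align}
\label{eq:sandwich}
&\theta^*\in\Theta_t\subseteq\Theta_{k|t}\subseteq\Theta_t^{(k+1)\delta\bar D},\\
\label{eq:nested}
&\Theta_{k|t}\subseteq\Theta_{k+1|t-1}\quad\text{if }t\geq1 .
\end{align}
\end{lemma}
\begin{proof}
We have $r_s(\theta^*)=d_s\in\mathbb{D}$, and all stored cuts hold on $\Theta_t$. Hence $\theta^*\in\Theta_t\subseteq\Theta_{k|t}$.

Now take $\theta\in\Theta_{k|t}$ and any cut $(a,b)$ of $r_0,\dots,r_{t-1}$, stored or not.
The ray from $\theta$ in direction $a$ meets the boundary of $[-2,2]^p$ at a point $\theta+la$ with $l\geq1$.
Choose $y=\theta+la+e\in\partial\mathcal{G}$ with $\|e\|\leq h$.
The cut $(a',b')$ stored at $y$ satisfies $a'^\top y-b'\geq a^\top y-b$. Since $a$ and $a'$ are unit vectors,
\begin{align*}
&(a^\top\theta-b)-(a'^\top\theta-b')\leq(a'-a)^\top(la+e)\\
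&\qquad\leq-\tfrac l2\|a'-a\|^2+h\|a'-a\|\leq\tfrac{h^2}{2l}\leq\delta .
\end{align*}
Therefore $a^\top\theta\leq b+(k+1)\delta$.
Applying this to the cuts in $\mathcal{S}_{t-1}$ gives~\eqref{eq:nested}.
Applying it to all cuts and undoing the scaling gives the last inclusion in~\eqref{eq:sandwich}.
\end{proof}
The error in~\eqref{eq:sandwich} does not depend on the length of the record.

\subsection{Point estimate}
\label{sec:setup_3}
Fix any $\mu>0$ and $\hat\theta_0\in\Theta_0$. Let $\mu_t:=\mu/\|x_t\|^2$ if $x_t\neq0$, and $\mu_t:=0$ otherwise. The update is
\begin{align}
\label{eq:LMS}
\hat\theta_{t+1}:=\arg\min_{\theta\in\Theta_{0|t+1}}\|\theta-\hat\theta_t\|^2+\mu_t\|r_t(\theta)\|^2 .
\end{align}
This is a proximal least mean squares step with a scale-free normalization as in~\cite{Miller2017}.
Let $\zeta_t$ be the square root of the optimal value.
\begin{lemma}
\label{lemma:LMS}
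Under Assumption~\ref{ass:model},
\begin{align*}
\|\hat\theta_{t+1}-\theta^*\|^2+\zeta_t^2\leq\|\hat\theta_t-\theta^*\|^2+\mu_t\|d_t\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
The objective $\phi$ in~\eqref{eq:LMS} has Hessian at least $2I$, and $\hat\theta_{t+1}$ minimizes it over a convex set containing $\theta^*$.
Hence $\phi(\theta^*)\geq\phi(\hat\theta_{t+1})+\|\theta^*-\hat\theta_{t+1}\|^2$. Insert $r_t(\theta^*)=d_t$.
\end{proof}

\section{Robust adaptive MPC}
\label{sec:main}
We first reduce the exact robust constraints to finitely many models (Sec.~\ref{sec:main_1}).
The controller is stated in Section~\ref{sec:main_2}, analyzed in Section~\ref{sec:main_3} and compared with~\cite{Koehler2019} in Section~\ref{sec:discuss}.

\subsection{Predictions with constant parameters}
\label{sec:main_1}
As in~\cite{Koehler2019,Lorenzen2019,Lu2021}, the predicted inputs are $u_k=Kx_k+v_k$, with $v_k=0$ for $k\geq N\geq 1$.
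We call $v=(v_0,\dots,v_{N-1})$ a \emph{plan}. For $z=(x,v)$ and $A_{cl,\theta}:=A_\theta+B_\theta K$, define the linear maps
\begin{align*}
\Psi_\theta z&:=(A_{cl,\theta}x+B_\theta v_0,v_1,\dots,v_{N-1},0),\\
Ed&:=(d,0,\dots,0),\qquad C_jz:=(F_j+G_jK)x+G_jv_0 .
\end{align*}
For the model $\theta$, the worst case of constraint $j$ after $k$ steps is exactly
\begin{align*}
g_{j,k}(z,\theta)&:=C_j\Psi_\theta^kz+\sigma_{j,k}(\theta),\\
\sigma_{j,k}(\theta)&:=\sum_{i=0}^{k-1}\max_{d\in\mathbb{D}}\,(F_j+G_jK)A_{cl,\theta}^id\geq0 .
\end{align*}
The plans with margin $\epsilon\geq0$ for a set $\Theta$ of models form the convex set
\begin{align*}
\mathcal{V}_\epsilon(x,\Theta):=\{v\,|\,g_{j,k}((x,v),\theta)\leq1-\epsilon~~\forall j,\,k\geq0,\,\theta\in\Theta\}.
\end{align*}
Given the data at time $t$, a plan is guaranteed to satisfy the constraints forever if and only if it lies in $\mathcal{V}_0(x_t,\Theta_t)$. We call such plans \emph{safe}.
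\begin{definition}
\label{def:exact}
Consider a scheme that forms a set $\mathcal{F}_t$ of feasible plans and applies $u_t=Kx_t+v_0$ for some $v\in\mathcal{F}_t$. It is \emph{$\epsilon$-exact} if
\begin{align}
\label{eq:exact}
\mathcal{V}_\epsilon(x_t,\Theta_t^\epsilon)\subseteq\mathcal{F}_t\subseteq\mathcal{V}_0(x_t,\Theta_t)
\end{align}
at every step of every closed-loop trajectory.
\end{definition}
The tolerance on the data in $\Theta_t^\epsilon$ is unavoidable with finite memory, see Theorem~\ref{thm:lower}(c).

\begin{assumption}
\label{ass:stable}
There is $\nu>0$ such that, for every $\theta\in\Theta_0$, the matrix $A_{cl,\theta}$ is Schur stable and $\sigma_{j,k}(\theta)\leq1-2\nu$ for all $j,k$.
\end{assumption}
This is the standard condition for a known model~\cite{Kolmanovsky1998}, imposed on each model separately.
By compactness, the spectral radii are below some $\rho\in(0,1)$, and the resolvents are uniformly bounded on the circle of radius $\rho$.
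Cauchy's formula then gives $M\geq1$ with $\|A_{cl,\theta}^k\|\leq M\rho^k$ for all $\theta\in\Theta_0$ and $k\geq0$.

Choose positive upper bounds as follows:
\begin{itemize}
\item $\bar z$ for $\|x\|$ and $\|u-Kx\|$ on $\mathcal{Z}$, and $\bar d$ for $\|d\|$ on $\mathbb{D}$;
\item $\bar b$ for $\|B_\theta\|$ on $\Theta_0$, and $\bar c$ for all $\|F_j+G_jK\|$;
\item $\bar a$ for the norms of $A'_\xi:=\sum_{i=1}^p[\xi]_i(A_i+B_iK)$ and $B'_\xi:=\sum_{i=1}^p[\xi]_iB_i$ over unit vectors $\xi$.
\end{itemize}
Define the following constants, which do not depend on $N$:
\begin{align*}
\Gamma&:=M/(1-\rho),\qquad X:=M\bar z+\Gamma(\bar b\bar z+\bar d),\\
L&:=\bar c\,\Gamma\bar a(X+\bar z)\max\{1,2\Gamma\bar a\}.
\end{align*}
The constraint horizon $N_c$ is the smallest integer $N_c\geq N$ with $\bar cMX\rho^{N_c-N}\leq\nu$.
Finally, let $\mathcal{B}:=\{(x,v)\,|\,\|x\|\leq\bar z,~\|v_k\|\leq\bar z~\forall k\}$.

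\begin{proposition}
\label{prop:basic}
Let Assumptions~\ref{ass:model} and~\ref{ass:stable} hold, and let $\theta\in\Theta_0$.
\begin{itemize}
\item[(a)] If for each $k<N$ some $\theta_k\in\Theta_0$ satisfies $g_{j,k}(z,\theta_k)\leq1$ for all $j$, then $z\in\mathcal{B}$.
\item[(b)] If $z\in\mathcal{B}$ and $k\geq N_c$, then $g_{j,k}(z,\theta)\leq1-\nu$.
\item[(c)] If $r\in\mathbb{D}^\eta$, then for all $z$ and $k\geq0$,
\begin{align*}
g_{j,k}(\Psi_\theta z+Er,\theta)\leq g_{j,k+1}(z,\theta)+\bar cM\kappa\eta .
\end{align*}
\end{itemize}
\end{proposition}
\begin{proof}
(a) Since $\sigma_{j,k}\geq0$, the undisturbed prediction of the model $\theta_k$ satisfies $(x_k,Kx_k+v_k)\in\mathcal{Z}$. Thus $\|v_k\|\leq\bar z$, and $k=0$ gives $\|x\|\leq\bar z$.

(b) For $z\in\mathcal{B}$ and any $d_k\in\mathbb{D}$, the predictions
\begin{align}
\label{eq:pred}
x_{k+1}=A_{cl,\theta}x_k+B_\theta v_k+d_k,\qquad x_0=x,
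\end{align}
satisfy $\|x_k\|\leq X$. Taking $d_k=0$ and using $v_k=0$ for $k\geq N$, we obtain $C_j\Psi_\theta^kz\leq\bar cM\rho^{k-N}X\leq\nu$ for $k\geq N_c$. Add $\sigma_{j,k}\leq1-2\nu$.

(c) Write $r=d+e$ with $d\in\mathbb{D}$ and $\|e\|\leq\kappa\eta$. Then $C_j\Psi_\theta^kEd\leq\sigma_{j,k+1}(\theta)-\sigma_{j,k}(\theta)$ and $C_j\Psi_\theta^kEe\leq\bar cM\kappa\eta$.
\end{proof}
Part (c) replaces the nestedness of tubes. A model that is consistent with the new measurement has already accounted for it as one of its own disturbances.

The next result shows that a projected grid of spacing $O(h)$ determines the worst model up to $O(h^2)$, however thin the parameter set is.
\begin{proposition}
\label{prop:grid}
Let Assumptions~\ref{ass:model} and~\ref{ass:stable} hold, and let $\Theta\subseteq\Theta_0$ be nonempty, closed and convex. For all $z\in\mathcal{B}$ and all $j,k$,
\begin{align*}
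\max_{\theta\in\Theta}g_{j,k}(z,\theta)\leq\max_{\theta\in\Pi_\Theta(\mathcal{G})}g_{j,k}(z,\theta)+L\delta .
\end{align*}
\end{proposition}
\begin{proof}
Fix $\theta^\circ\in\Theta$ and a disturbance sequence that attains $g_{j,k}(z,\theta^\circ)$.
Let $f(\theta)$ be the value of constraint $j$ at step $k$ of~\eqref{eq:pred} under this sequence.
Then $f$ is a polynomial with $f\leq g_{j,k}(z,\cdot)$, and equality holds at $\theta^\circ$.

\textbf{Part I.} Smoothness: The derivatives of~\eqref{eq:pred} with respect to $\theta$ in a unit direction $\xi$ satisfy $x_0'=x_0''=0$ and
\begin{align*}
x'_{i+1}&=A_{cl,\theta}x_i'+A'_\xi x_i+B'_\xi v_i,\\
x''_{i+1}&=A_{cl,\theta}x_i''+2A'_\xi x_i' .
\end{align*}
On $\Theta_0$ this gives $\|x_i'\|\leq\Gamma\bar a(X+\bar z)$ and $\|x_i''\|\leq2\Gamma^2\bar a^2(X+\bar z)$.
Hence $\|\nabla f\|\leq L$ and $\|\nabla^2f\|\leq L$ on $\Theta_0$.

\textbf{Part II.} Choice of the grid point: The point $\theta^\circ+\nabla f(\theta^\circ)/L$ lies in $[-2,2]^p$.
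So there is $y=\theta^\circ+\nabla f(\theta^\circ)/L+e\in\mathcal{G}$ with $\|e\|\leq h$.
Put $\theta'=\Pi_\Theta(y)$ and $\Delta=\theta'-\theta^\circ$.
The optimality condition of the projection reads $(y-\theta')^\top\Delta\geq0$, which implies
\begin{align*}
\nabla f(\theta^\circ)^\top\Delta\geq L(\|\Delta\|^2-h\|\Delta\|).
\end{align*}
Taylor's formula on the segment from $\theta^\circ$ to $\theta'$ yields
\begin{align*}
f(\theta')-f(\theta^\circ)\geq L\big(\tfrac12\|\Delta\|^2-h\|\Delta\|\big)\geq-L\delta .
\end{align*}
Thus $g_{j,k}(z,\theta^\circ)=f(\theta^\circ)\leq g_{j,k}(z,\theta')+L\delta$.
\end{proof}

\subsection{Proposed robust adaptive MPC scheme}
\label{sec:main_2}
Let $Q,R$ be positive definite, and let $\|z\|_{W_\theta}^2:=\sum_{k=0}^\infty(\|x_k\|_Q^2+\|u_k\|_R^2)$ be the cost of the undisturbed prediction of the model $\theta$.
The matrix $\Psi_\theta$ is block triangular with one Schur stable and one nilpotent block. Hence $W_\theta$ is the unique solution of the Lyapunov equation
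\begin{align}
\label{eq:W}
\|z\|^2_{W_\theta}=\|\Psi_\theta z\|^2_{W_\theta}+\|x\|_Q^2+\|Kx+v_0\|_R^2\quad\forall z .
\end{align}
It is positive definite, because zero cost forces $x_k=0$ and $u_k=0$ for all $k$, and thus $z=0$.

Given a tolerance $\epsilon\in(0,\nu]$, set
\begin{align}
\label{eq:ng}
\begin{split}
\Lambda&:=N_c\max\{\bar D,\;L+\bar cM\kappa N_c\bar D\},\\
n_g&:=\big\lceil\sqrt{p\Lambda/(8\epsilon)}\,\big\rceil .
\end{split}
\end{align}
Then $\delta\leq\epsilon/\Lambda$, that is,
\begin{align}
\label{eq:delta}
N_c\delta\bar D\leq\epsilon,\qquad L\delta+\bar cM\kappa N_c\delta\bar D\leq\epsilon/N_c .
\end{align}
The controller is defined by the quadratic program (QP)
\begin{align}
\label{eq:MPC}
\begin{split}
\min_{v\in\mathbb{R}^{Nm}}~&\|(x_t,v)\|^2_{W_{\hat\theta_t}}\\
\text{s.t. }~&g_{j,k}((x_t,v),\theta)\leq1-k\epsilon/N_c\quad\forall\theta\in\Pi_{\Theta_{k|t}}(\mathcal{G}),\\
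&j=1,\dots,q,\quad k=0,\dots,N_c-1 .
\end{split}
\end{align}
We denote its feasible set by $\mathcal{F}_t$ and its minimizer by $v^*_{\cdot|t}$, and put $z_t:=(x_t,v^*_{\cdot|t})$.
Algorithms~\ref{alg:offline} and~\ref{alg:online} collect the computations.

\begin{algorithm}[h]
\caption{Offline design}
\label{alg:offline}
\begin{algorithmic}
\State Choose $K$ and $\nu$ satisfying Assumption~\ref{ass:stable}.
\State Choose $N$, $Q$, $R$, $\mu$, $\hat\theta_0$ and $\epsilon\in(0,\nu]$.
\State Evaluate $L$ and $N_c$, and then $n_g$ from~\eqref{eq:ng}.
\end{algorithmic}
\end{algorithm}
\begin{algorithm}[h]
\caption{Online operation at time $t$}
\label{alg:online}
\begin{algorithmic}
\State If $t\geq1$, compute $\mathcal{S}_t$ by Algorithm~\ref{alg:cuts} and $\hat\theta_t$ by~\eqref{eq:LMS}.
\State Project $\mathcal{G}$ onto $\Theta_{k|t}$ for $k<N_c$, and solve~\eqref{eq:W} for $W_{\hat\theta_t}$.
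\State Solve~\eqref{eq:MPC} and apply $u_t=Kx_t+v^*_{0|t}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
\label{sec:main_3}
\subsubsection*{Closed-loop properties}
We can now state the main result.
\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:stable} hold and let $\epsilon\in(0,\nu]$.
Assume that $\mathcal{F}_0\neq\emptyset$, which is the case whenever $\mathcal{V}_\epsilon(x_0,\Theta_0)\neq\emptyset$.
Then Algorithm~\ref{alg:online} has the following properties.
\begin{itemize}
\item[(a)] Problem~\eqref{eq:MPC} is feasible and $(x_t,u_t)\in\mathcal{Z}$ for all $t\geq0$.
\item[(b)] The scheme is $\epsilon$-exact.
\item[(c)] There are $c_x,c_d>0$ and $\lambda\in(0,1)$, independent of $x_0$, $\hat\theta_0$, $\theta^*$, $\epsilon$ and the disturbances, such that for all $t\geq 0$
\begin{align}
\label{eq:ISS}
\|x_t\|\leq c_x\lambda^t\|x_0\|+c_d\sum_{s=0}^{t-1}\lambda^{t-1-s}\|d_s\| .
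\end{align}
In particular, \eqref{eq:old} holds with $c_1=0$.
\item[(d)] The QP has $Nm$ variables and at most $qN_c(4n_g+1)^p=O(\epsilon^{-p/2})$ constraints. Besides $\hat\theta_t$, at most $2p(4n_g+1)^{p-1}=O(\epsilon^{-(p-1)/2})$ cuts are stored.
\end{itemize}
\end{theorem}
\begin{proof}
Claim (d) follows by counting $\mathcal{G}$ and $\partial\mathcal{G}$.
For the other claims, we extend the constraints from the grid to all models (Part~I), deduce exactness (Part~II) and recursive feasibility (Part~III), and then construct a Lyapunov function (Parts~IV and~V).

Suppose that~\eqref{eq:MPC} was feasible at all times $s<t$.
The constraints with $k=0$ give $(x_s,u_s)\in\mathcal{Z}$, so Lemma~\ref{lemma:sets} applies at time $t$.

\textbf{Part I.} From the grid to all models:
Let $v\in\mathcal{F}_t$ and $z=(x_t,v)$. Then $z\in\mathcal{B}$ by Proposition~\ref{prop:basic}(a). For $k=1,\dots,N_c$,
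\begin{align}
\label{eq:all}
g_{j,k}(z,\theta)\leq1-k\epsilon/N_c+L\delta\qquad\forall\theta\in\Theta_{k|t}.
\end{align}
For $k<N_c$ this follows from Proposition~\ref{prop:grid}. For $k=N_c$ it follows from Proposition~\ref{prop:basic}(b) and $\epsilon\leq\nu$.

\textbf{Part II.} Exactness:
Let $v\in\mathcal{F}_t$ and $\theta\in\Theta_t$.
The function $g_{j,0}$ does not depend on $\theta$, so $g_{j,0}(z,\theta)\leq1$.
For $1\leq k<N_c$, we have $g_{j,k}(z,\theta)\leq1$ by~\eqref{eq:all}, $\Theta_t\subseteq\Theta_{k|t}$ and $L\delta\leq\epsilon/N_c$.
Proposition~\ref{prop:basic}(b) covers $k\geq N_c$. Hence $v$ is safe.

Conversely, \eqref{eq:sandwich} and~\eqref{eq:delta} give $\Theta_{k|t}\subseteq\Theta_t^\epsilon$ for $k<N_c$, and all right-hand sides in~\eqref{eq:MPC} are at least $1-\epsilon$.
Thus $\mathcal{V}_\epsilon(x_t,\Theta_t^\epsilon)\subseteq\mathcal{F}_t$.
At $t=0$ this also proves the sufficient condition for initial feasibility.

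\textbf{Part III.} Recursive feasibility:
Suppose that~\eqref{eq:MPC} is also feasible at time $t$, so that Lemma~\ref{lemma:sets} applies at time $t+1$.
The shifted candidate $\tilde z:=(x_{t+1},v^*_{1|t},\dots,v^*_{N-1|t},0)$ satisfies
\begin{align}
\label{eq:cand}
\tilde z=\Psi_\theta z_t+Er_t(\theta)\qquad\text{for every }\theta .
\end{align}
Let $k<N_c$ and $\theta\in\Theta_{k|t+1}$.
By Lemma~\ref{lemma:sets}, $r_t(\theta)\in\mathbb{D}^{N_c\delta\bar D}$ and $\theta\in\Theta_{k+1|t}$. Proposition~\ref{prop:basic}(c) gives
\begin{align*}
g_{j,k}(\tilde z,\theta)&\leq g_{j,k+1}(z_t,\theta)+\bar cM\kappa N_c\delta\bar D\\
&\stackrel{\eqref{eq:all}}{\leq}1-(k+1)\epsilon/N_c+L\delta+\bar cM\kappa N_c\delta\bar D\\
&\stackrel{\eqref{eq:delta}}{\leq}1-k\epsilon/N_c .
\end{align*}
So the candidate is feasible at time $t+1$. Claims (a) and (b) follow by induction.

\textbf{Part IV.} Bounds on the optimal cost:
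The solution of~\eqref{eq:W} is smooth and positive definite on a neighborhood of the compact convex set $\Theta_0$.
Hence there are $c_l,c_w,L_W>0$ such that $c_l\|z\|\leq\|z\|_{W_\theta}\leq c_w\|z\|$ and $\theta\mapsto W_\theta^{1/2}\Psi_\theta$ is $L_W$-Lipschitz on $\Theta_0$.
Let $V_t:=\|z_t\|_{W_{\hat\theta_t}}$.

If $\|x_t\|\leq\nu/(\bar cM)$, then $g_{j,k}((x_t,0),\theta)\leq1-\nu$ on $\Theta_0$. So $v=0$ is feasible and $V_t\leq c_w\|x_t\|$.
Otherwise we use $V_t\leq c_w\sqrt{N+1}\,\bar z$.
With $c_u:=c_w\max\{1,\sqrt{N+1}\,\bar z\bar cM/\nu\}$, both cases give
\begin{align}
\label{eq:V}
c_l\|x_t\|\leq c_l\|z_t\|\leq V_t\leq c_u\|x_t\| .
\end{align}
Together with~\eqref{eq:W}, this implies
\begin{align*}
\|\Psi_{\hat\theta_t}z_t\|_{W_{\hat\theta_t}}\leq\alpha V_t,\quad\alpha:=\sqrt{1-\lambda_{\min}(Q)/c_u^2}<1 .
\end{align*}
Let $x_t\neq0$. Then $\|\hat\theta_{t+1}-\hat\theta_t\|\leq\zeta_t$ and $\|r_t(\hat\theta_{t+1})\|\leq\zeta_t\|x_t\|/\sqrt\mu$.
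Feasibility of the candidate and~\eqref{eq:cand} with $\theta=\hat\theta_{t+1}$ yield
\begin{align}
\label{eq:step}
V_{t+1}&\leq\|W_{\hat\theta_{t+1}}^{1/2}\Psi_{\hat\theta_{t+1}}z_t\|+c_w\|r_t(\hat\theta_{t+1})\|\nonumber\\
&\leq(\alpha+c\zeta_t)V_t,
\end{align}
where $c:=(L_W+c_w/\sqrt\mu)/c_l$.

\textbf{Part V.} Exponential stability:
Choose $\alpha<\lambda_1<\lambda<1$ and define
\begin{align*}
\beta&:=\frac{c^2}{4\lambda_1(\lambda_1-\alpha)},\qquad\tau:=\sqrt{\frac{\ln(\lambda/\lambda_1)}{\beta\mu}},\\
U_t&:=V_t\exp(\beta\|\hat\theta_t-\theta^*\|^2).
\end{align*}
Then $V_t\leq U_t\leq e^{4p\beta}V_t$. For all $\zeta\geq0$, Young's inequality gives
$\alpha+c\zeta\leq\lambda_1(1+\beta\zeta^2)\leq\lambda_1e^{\beta\zeta^2}$.
As in~\cite{Miller2017}, we distinguish small and large relative disturbances.

\textbf{Case (i):} $\|d_t\|<\tau\|x_t\|$. Then $x_t\neq0$, and~\eqref{eq:step} and Lemma~\ref{lemma:LMS} give
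\begin{align*}
U_{t+1}&\leq\lambda_1V_t\exp\big(\beta\zeta_t^2+\beta\|\hat\theta_{t+1}-\theta^*\|^2\big)\\
&\leq\lambda_1e^{\beta\mu\tau^2}U_t=\lambda U_t .
\end{align*}

\textbf{Case (ii):} $\|d_t\|\geq\tau\|x_t\|$. Using~\eqref{eq:cand} with $\theta=\theta^*$ and~\eqref{eq:V}, we get $U_{t+1}\leq e^{4p\beta}c_w\|\tilde z\|\leq c'\|d_t\|$ with
\begin{align*}
c':=e^{4p\beta}c_w\Big(1+\frac{c_u}{c_l\tau}\max_{\theta\in\Theta_0}\|\Psi_\theta\|\Big).
\end{align*}

In both cases $U_{t+1}\leq\lambda U_t+c'\|d_t\|$.
Iterating and using~\eqref{eq:V} proves~\eqref{eq:ISS} with $c_x=e^{4p\beta}c_u/c_l$ and $c_d=c'/c_l$.
Young's convolution inequality then gives~\eqref{eq:old} with $c_0=2c_x^2/(1-\lambda^2)$, $c_1=0$ and $c_2=2c_d^2/(1-\lambda)^2$.
\end{proof}

\subsubsection*{Initial plans without margin}
With one more variable, the scheme can start from any safe plan, and its size becomes linear in $N$.
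Choose the smallest $n_g$ with $\delta\max\{L,\bar D\}\leq\epsilon$, which does not depend on $N$. Let $\mathcal{F}_t'$ be the set of plans with
\begin{align*}
g_{j,k}((x_t,v),\theta)\leq1-\epsilon\quad\forall j,~k<N_c,~\theta\in\Pi_{\Theta_{0|t}}(\mathcal{G}).
\end{align*}
\begin{proposition}
\label{prop:hull}
Let Assumptions~\ref{ass:model} and~\ref{ass:stable} hold, let $\epsilon\in(0,\nu]$, and let a plan $\tilde v^0\in\mathcal{V}_0(x_0,\Theta_0)$ be given.
For $t\geq1$, let $\tilde v^t$ be the shifted previous minimizer.
Replace the feasible set of~\eqref{eq:MPC} by $\mathcal{F}_t=\mathrm{conv}(\mathcal{F}_t'\cup\{\tilde v^t\})$.
Then Theorem~\ref{thm:main}(a)--(c) hold, and the problem is a QP with $Nm+1$ variables and $O(N\epsilon^{-p/2})$ constraints.
\end{proposition}
\begin{proof}
We argue by induction on $t$. By Lemma~\ref{lemma:sets}, Proposition~\ref{prop:basic}(a),(b) and Proposition~\ref{prop:grid}, the set $\mathcal{F}_t'$ satisfies~\eqref{eq:exact}.
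If $\tilde v^t$ is safe, then $\mathcal{F}_t$ is nonempty and satisfies~\eqref{eq:exact} by convexity.
Every $\theta\in\Theta_{t+1}$ lies in $\Theta_t$ and has $r_t(\theta)\in\mathbb{D}$. So $\tilde v^{t+1}$ is safe by~\eqref{eq:cand} and Proposition~\ref{prop:basic}(c) with $\eta=0$.
This proves (a) and (b).

Parts~IV and~V use three facts about the feasible set: $z_t\in\mathcal{B}$, the shifted plan is feasible, and $v=0$ is feasible if $\|x_t\|\leq\nu/(\bar cM)$. All three still hold, which proves (c).

Finally, write $\mathcal{F}'_t=\{v\,|\,Yv\leq f\}$.
If $Yw\leq0$, then the first $N$ undisturbed state-input pairs predicted from $(0,w)$ lie in the recession cone $\{0\}$ of $\mathcal{Z}$, and so $w=0$. Therefore
\begin{align*}
\mathcal{F}_t=\{(1-s)\tilde v^t+w\,|\,Yw\leq sf,~s\in[0,1]\}.
\end{align*}
This description has at most $qN_c|\mathcal{G}|+2$ inequalities, and $N_c-N$ does not depend on $N$.
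\end{proof}

\subsubsection*{Lower bounds}
The exponents in Theorem~\ref{thm:main}(d) are the best possible.
\begin{theorem}
\label{thm:lower}
For each statement below and each indicated $p$, there is a system satisfying Assumptions~\ref{ass:model} and~\ref{ass:stable} with $K=0$ for which the statement holds for all $N\geq1$ and all sufficiently small $\epsilon>0$.
\begin{itemize}
\item[(a)] ($p\geq1$) For a fixed initial state, the set $\mathcal{F}_0$ of an $\epsilon$-exact scheme cannot be described by fewer than $(8\epsilon)^{-p/2}$ linear inequalities in $v$.
\item[(b)] ($p\geq2$) If the set $\mathcal{F}_t$ of an $\epsilon$-exact scheme is determined by $t$, $x_t$ and $n_b$ stored bits, then $n_b\geq c_p\epsilon^{-(p-1)/2}$, where $c_p>0$ depends only on $p$.
\item[(c)] ($p\geq3$) No deterministic scheme whose internal state consists of $t$ and a fixed number of bits satisfies~\eqref{eq:exact} with $\Theta_t^\epsilon$ replaced by $\Theta_t$.
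\end{itemize}
\end{theorem}
The proof is given in the Appendix.

\subsection{Discussion}
\label{sec:discuss}
\begin{remark}
\label{rk:compare}
(Relation to~\cite{Koehler2019}) Take the same $K$, $N$ and prior set as in~\cite{Koehler2019}, with $0\in\mathbb{D}$.
The quadratic stability assumed there implies Schur stability of every model.
The tube of a feasible solution, continued with the terminal conditions, contains all trajectories and satisfies the constraints.
So every plan that is feasible in~\cite{Koehler2019} at $t=0$ lies in $\mathcal{V}_0(x_0,\Theta_0)$ and can initialize Proposition~\ref{prop:hull}.

Since $\Psi_\theta^kz\to0$ and $\sigma_{j,k}$ is nondecreasing in $k$, the existence of any safe plan at $t=0$ implies $\sup_{j,k,\theta}\sigma_{j,k}(\theta)\leq1$.
Assumption~\ref{ass:stable} therefore excludes only the case of equality.

A safe pair $z=(x_0,v)$ satisfies $g_{j,k}(sz,\theta)\leq1-2\nu(1-s)$ for $s\in[0,1]$.
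Hence~\eqref{eq:MPC} itself is initially feasible on $1-\epsilon/(2\nu)$ times the set of all states that admit a safe plan.
Any conservatism due to the choice of $K$ and $N$ remains.
\end{remark}

\begin{remark}
\label{rk:bits}
(Finite precision) Cuts with $b\geq\sqrt p$ are redundant, and every cut has $b\geq-\sqrt p$.
Before Algorithm~\ref{alg:cuts}, round $a$ to a fixed $\delta/(4\sqrt p)$-net of the unit sphere, and round $b$ to a multiple of $\delta/2$ in $[b+\delta/4,b+3\delta/4]$.
On $\Theta_0$ this lowers $a^\top\theta-b$ by an amount in $[0,\delta]$.
So Lemma~\ref{lemma:sets} holds with $2\delta$ in place of $\delta$ in~\eqref{eq:Theta_k} and~\eqref{eq:sandwich}, and Theorem~\ref{thm:main} holds with $2\Lambda$ in place of $\Lambda$.
The cuts then take $O(\epsilon^{-(p-1)/2}\log(1/\epsilon))$ bits, which matches Theorem~\ref{thm:lower}(b) up to the logarithm.
\end{remark}

\section{Example}
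\label{sec:example}
This analytical example shows that refining a tube cannot close the gap to Theorem~\ref{thm:main}.

\subsubsection*{Model}
Let $\gamma\in(0,1]$, $\theta\in[-1,1]$, $|d|\leq\bar d$ with $\bar d>0$, and
\begin{align*}
x_1^+=x_2,\quad x_2^+=\gamma\theta x_1+x_3+u+d,\quad x_3^+=-\gamma\theta x_2,
\end{align*}
subject to $\|x\|_\infty\leq1$ and $|u|\leq1$.
For $\gamma<1$ the system is quadratically stabilizable, as required in~\cite{Koehler2019}: under $u=-x_3$, the function $\gamma x_1^2+x_2^2+(1-\gamma)x_3^2$ is a common Lyapunov function.

\subsubsection*{Proposed scheme}
Take $K=0$. Then $A_\theta e_2=e_1-\gamma\theta e_3$, $A_\theta^2e_2=0$ and $A_\theta^3=0$, so $\sigma_{j,k}\leq\bar d$.
Thus Assumption~\ref{ass:stable} holds for every $\bar d<1$.
All powers of $A_\theta$ have induced $\infty$-norm at most $2$, so~\eqref{eq:MPC} is initially feasible if $\|x_0\|_\infty\leq(1-\bar d-\epsilon)/2$.
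No controller of any kind can handle $\bar d>1$.

\subsubsection*{Tube based schemes}
The terminal conditions in~\cite{Koehler2019,Lorenzen2019,Lu2021,Dey2026} provide a nonempty set that some feedback keeps invariant, within the constraints, for all $\theta\in\Theta_0$.
This set remains invariant if $\theta$ changes in every step. In that case
\begin{align*}
x_{2,t+2}=\gamma\theta_{t+1}x_{2,t}+(x_{3,t+1}+u_{t+1})+d_{t+1}.
\end{align*}
Choosing $\theta_{t+1}=\pm1$ and $d_{t+1}=\pm\bar d$ so that the three terms have a common sign gives $|x_{2,t+2}|\geq\gamma|x_{2,t}|+\bar d$.
This eventually violates the constraints unless $\bar d\leq1-\gamma$.

So these schemes require $\bar d\leq1-\gamma$ for every feedback, horizon and tube shape.
The proposed scheme raises the disturbance threshold by a factor of at least $1/(1-\gamma)$, which is unbounded.
For $\gamma=1$, none of these schemes applies for any $\bar d>0$.

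\section{Conclusion}
\label{sec:sum}
For constant parameters, robust adaptive MPC does not need a tube or a common Lyapunov function.
If one feedback stabilizes each model with a positive constraint margin, a QP of fixed size gives recursive feasibility, exponential input-to-state stability and conservatism at most $\epsilon$ within the given input parametrization.
Its memory has the optimal exponent $(p-1)/2$, and its number of constraints has the exponent $p/2$, which is optimal without auxiliary variables.
Whether auxiliary variables allow a smaller exponent for general systems is left open.
The constants were not optimized, and the scheme has not been tested numerically.

\begin{thebibliography}{99}
\bibitem{Koehler2019}
J.~K\"ohler, E.~Andina, R.~Soloperto, M.~A. M\"uller, and F.~Allg\"ower, ``Linear robust adaptive model predictive control: Computational complexity and conservatism,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019, pp. 1383--1388. Extended version: arXiv:1909.01813.
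\bibitem{Lorenzen2019}
M.~Lorenzen, M.~Cannon, and F.~Allg\"ower, ``Robust MPC with recursive model update,'' \emph{Automatica}, vol. 103, pp. 461--471, 2019.
\bibitem{Lu2021}
X.~Lu, M.~Cannon, and D.~Koksal-Rivet, ``Robust adaptive model predictive control: Performance and parameter estimation,'' \emph{Int. J. Robust Nonlinear Control}, vol.~31, 2021. arXiv:1911.00865.
\bibitem{Koehler2021}
J.~K\"ohler, P.~K\"otting, R.~Soloperto, F.~Allg\"ower, and M.~A. M\"uller, ``A robust adaptive model predictive control framework for nonlinear uncertain systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~31, 2021. arXiv:1911.02899.
\bibitem{Sasfi2023}
A.~Sasfi, M.~N. Zeilinger, and J.~K\"ohler, ``Robust adaptive MPC using control contraction metrics,'' \emph{Automatica}, vol. 155, 2023. arXiv:2209.11713.
\bibitem{Dey2026}
A.~Dey and S.~Bhasin, ``Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain,'' arXiv:2603.15912, 2026.
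\bibitem{Koehler2026}
J.~K\"ohler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
\bibitem{Tanaskovic2014}
M.~Tanaskovic, L.~Fagiano, R.~Smith, and M.~Morari, ``Adaptive receding horizon control for constrained MIMO systems,'' \emph{Automatica}, vol.~50, no.~12, pp. 3019--3029, 2014.
\bibitem{Prajapat2025}
M.~Prajapat, J.~K\"ohler, A.~Lahr, A.~Krause, and M.~N. Zeilinger, ``Finite-sample-based reachability for safe control with Gaussian process dynamics,'' arXiv:2505.07594, 2025.
\bibitem{Dudley1974}
R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, pp. 227--236, 1974.
\bibitem{Agarwal2005}
P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan, ``Geometric approximation via coresets,'' in \emph{Combinatorial and Computational Geometry}, MSRI Publications, vol.~52, 2005.
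\bibitem{Blum2018}
A.~Blum, V.~Braverman, A.~Kumar, H.~Lang, and L.~F. Yang, ``Approximate convex hull of data streams,'' in \emph{Proc. ICALP}, 2018.
\bibitem{Coreset2025}
``Online coreset selection for learning dynamic systems,'' arXiv:2506.22804, 2025.
\bibitem{Miller2017}
D.~E. Miller, ``Classical discrete-time adaptive control revisited: Exponential stabilization,'' arXiv:1705.01494, 2017.
\bibitem{Hoffman1952}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp. 263--265, 1952.
\bibitem{Kolmanovsky1998}
I.~Kolmanovsky and E.~G. Gilbert, ``Theory and computation of disturbance invariant sets for discrete-time linear systems,'' \emph{Math. Probl. Eng.}, vol.~4, pp. 317--367, 1998.
\end{thebibliography}

\appendix
We prove Theorem~\ref{thm:lower} by realizing the classical packing arguments for convex bodies, compare~\cite{Dudley1974}, with linear systems.
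Throughout, $\Theta_0=[-1,1]^p$ and $K=0$, and an input $u$ is identified with the plan $(u,0,\dots,0)$.

\subsection{Number of constraints}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take the state $(\chi,w,\xi,y)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^p\times\mathbb{R}$, the input $u=(a,c)\in\mathbb{R}^p\times\mathbb{R}$, the set $\mathbb{D}=\{0\}$, and
\begin{align*}
\chi^+=0,\quad w^+=c,\quad\xi^+=2a-\chi\theta,\quad y^+=\theta^\top\xi+w .
\end{align*}
The constraints are $y\leq1$ and a bound of $10p$ on the absolute value of every state and input component.
Since $A_\theta$ is nilpotent and $\sigma_{j,k}=0$, Assumption~\ref{ass:stable} holds.

Let $x_0=(1,0,0,0)$, $\epsilon\leq1/2$, $\|a\|\leq1$ and $|c|\leq2$. The predictions are
\begin{align*}
x_1&=(0,c,2a-\theta,0),\\
x_2&=(0,0,0,c+2\theta^\top a-\|\theta\|^2),\qquad x_3=0 .
\end{align*}
All components are at most $5p$ in absolute value, and $\max_{\theta\in\Theta_0}y_2=c+\|a\|^2$.
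By~\eqref{eq:exact}, the plan $(a,c)$ lies in $\mathcal{F}_0$ if $c+\|a\|^2\leq1-\epsilon$, and outside $\mathcal{F}_0$ if $c+\|a\|^2>1$.

Let $a_1,\dots,a_J$ be a maximal subset of the unit ball with mutual distances at least $\sqrt{8\epsilon}$.
The balls of that radius around these points cover the unit ball, so $J\geq(8\epsilon)^{-p/2}$.
Each plan $(a_i,1+\epsilon-\|a_i\|^2)$ violates some inequality describing $\mathcal{F}_0$.
The midpoint $(a,c)$ of two of these plans, with indices $i\neq l$, satisfies
\begin{align*}
c+\|a\|^2=1+\epsilon-\|a_i-a_l\|^2/4\leq1-\epsilon
\end{align*}
and is feasible. So no inequality is violated by two of the plans, and at least $J$ inequalities are needed.
\end{proof}

\subsection{Memory}
For the remaining claims, take the state $(\xi,y,w)\in\mathbb{R}^p\times\mathbb{R}\times\mathbb{R}$, the input $u\in\mathbb{R}^p$, and
\begin{align*}
&\xi^+=d^\xi,\quad y^+=\theta^\top\xi+d^y,\quad w^+=\theta^\top u+d^w,\\
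&\mathbb{D}:~\|d^\xi\|_\infty\leq1,~|d^y|\leq\tfrac12,~|d^w|\leq4p,\\
&\mathcal{Z}:~\|\xi\|_\infty\leq2,~|y|\leq2p+1,~|w|\leq4p+1,~\|u\|_\infty\leq4 .
\end{align*}
Again $A_\theta$ is nilpotent, and $\sigma_{j,k}\leq4p/(4p+1)$, so Assumption~\ref{ass:stable} holds.

Suppose that $\|\xi\|_\infty\leq1$, $|y|\leq1$, $w=0$, $\|u\|_\infty\leq2$ and $0\leq\epsilon\leq1/(4p+1)$.
All constraints other than those on $w$ then have margin $1/2$. Hence, for nonempty compact $\Theta\subseteq\Theta_0$,
\begin{align}
\label{eq:test}
u\in\mathcal{V}_\epsilon(x,\Theta)\iff\max_{\theta\in\Theta}|\theta^\top u|\leq1-(4p+1)\epsilon .
\end{align}

Let $\Delta\in(0,1/4]$, and let $a_1,\dots,a_J$ be unit vectors with
\begin{align}
\label{eq:sep}
|a_i^\top a_l|\leq1-4\Delta,\qquad i\neq l .
\end{align}
For a word $\omega\in\{0,1\}^J$, consider the record $x_0,\dots,x_{J+2}$ with $\xi_i=a_i$ and $y_{i+1}=\omega_i\Delta$ for $i=1,\dots,J$, and all other entries zero.
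It is generated by $\theta^*=0$ and admissible disturbances, whatever inputs are applied.
By~\eqref{eq:test}, the zero plan is feasible along the record, so the scheme never stops.
Its inputs satisfy $\|u\|_\infty\leq4$, so the equation for $w$ excludes no parameter. Therefore $x_{J+2}=0$ and
\begin{align*}
\Theta_{J+2}^\eta=\{\theta\in\Theta_0\,|\,|\theta^\top a_i-\omega_i\Delta|\leq\tfrac12+\eta~~\forall i\}.
\end{align*}
If $\omega_i=1$, then $(\tfrac12+\Delta)a_i\in\Theta_{J+2}$, because $(\tfrac12+\Delta)(1-4\Delta)\leq\tfrac12-\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\Delta=(8p+4)\epsilon$ and a maximal family satisfying~\eqref{eq:sep}.
The balls of radius $\sqrt{8\Delta}$ around the points $\pm a_i$ cover the unit sphere. Comparing surface measures gives $J\geq c_p\epsilon^{-(p-1)/2}$.

Consider the plan $u^i=2a_i/(1+\Delta)$ at time $J+2$.
If $\omega_i=1$, the model $\theta=(\tfrac12+\Delta)a_i$ gives $\theta^\top u^i>1$. Then $u^i$ is not safe, so $u^i\notin\mathcal{F}_{J+2}$.
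If $\omega_i=0$, every $\theta\in\Theta_{J+2}^\epsilon$ satisfies
\begin{align*}
|\theta^\top u^i|\leq\frac{1+2\epsilon}{1+\Delta}\leq1-\frac{\Delta-2\epsilon}{2}=1-(4p+1)\epsilon,
\end{align*}
so $u^i\in\mathcal{F}_{J+2}$ by~\eqref{eq:test}.
The $2^J$ records thus lead to $2^J$ different feasible sets at the same time and state. Hence $n_b\geq J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose that such a scheme exists and has $n_b$ bits.
Choose $J>n_b$ pairwise non-parallel unit vectors in the span of $e_1,e_2$, and $\Delta$ small enough for~\eqref{eq:sep}.
Two different words $\omega,\omega'$ lead to the same internal state at time $J+2$. Say $\omega_i=0$ and $\omega_i'=1$.
Extend both records to time $J+5$ by
\begin{align*}
\xi_{J+3}=a_i+\Delta e_3,~~\xi_{J+4}=a_i-\Delta e_3,~~y_{J+4}=y_{J+5}=1,
\end{align*}
with all other new entries zero. The scheme has the same set $\mathcal{F}_{J+5}$ for both records.

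The new data add the conditions $|1-\theta^\top a_i\pm\Delta[\theta]_3|\leq\tfrac12$, which imply $\Delta|[\theta]_3|\leq\theta^\top a_i-\tfrac12$.
The first record can be generated by $\theta^*=a_i/2$. All models consistent with it have $\theta^\top a_i\leq\tfrac12$, and hence $[\theta]_3=0$.
By~\eqref{eq:test}, the plan $u=2e_3$ must be accepted.
The second record can be generated by $\theta^*=(\tfrac12+\Delta)a_i+e_3$, for which $\theta^{*\top}u=2$.
So the same plan must be rejected, which is a contradiction.
\end{proof}

\end{document}
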